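# Identification of smooth distributions by a single radius function in functional spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $\alpha$-radius of a point is the radius of the smallest ball around it that has probability $\alpha$. This article asks whether the radius function, for one fixed $\alpha$, determines the distribution. The answer depends on the dimension. In $\mathbb{R}^d$, no positive Schwartz density is determined by its median radius. In an infinite dimensional Hilbert space, two smooth distributions with the same $\alpha$-radius are equal, provided both are absolutely continuous with respect to a Karhunen–Loève model with infinitely many i.i.d. scores of finite variance. They may be dominated by different models if $\alpha\neq .50$, or under a nondegeneracy condition. For Gaussian location mixtures with compactly supported mixing distributions carried by the Cameron–Martin space, one trimming region and its cutoff can replace the whole radius function in this result.

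*Key Words:* Characterization problem; Data depth; Funk transform; Nearest neighbors; Stochastic processes.

## 1 Introduction

Samples of curves and surfaces are hard to inspect, so they are often summarized by attaching a measure of outlyingness to each observation. Gervini (2010) proposed for this purpose the $\alpha$-radius $r_P(v)$, the distance that one must travel from $v$ to cover a fraction $\alpha$ of the distribution $P$. He used it to screen data for outliers and clusters and to define trimmed estimators, and he recommended $\alpha=.50$ because of its breakdown point. The same function appears in geometric inference (Chazal et al. 2011).

How much of $P$ is lost in this summary? If all values of $\alpha$ are available, nothing is lost, because a measure on a separable Banach space is determined by its values on balls (Preiss and Tišer 1991; see Borell 1977 for Gaussian measures and small balls). But a fixed $\alpha$ gives only one ball for each center, and all these balls have the same probability.

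The analogous question has been studied for other depths. Halfspace depth determines empirical distributions (Struyf and Rousseeuw 1999) but not all distributions (Nagy 2021). The spatial rank function determines a distribution in $\mathbb{R}^d$ (Koltchinskii 1997), and suitable kernel depths do so in Hilbert spaces (Wynne and Nagy 2021). The last two are fixed linear transforms of $P$. The radius is a quantile, and the family of balls that it selects changes with $P$. We know of no earlier result that identifies a nonparametric family of functional distributions from one radius function alone.

In this article we show that infinite dimensionality helps. In $\mathbb{R}^d$, every positive Schwartz density shares its median radius with an infinite dimensional family of other densities. But a process with infinitely many components has linear functionals that behave like independent Gaussian noise. Moving the center of the ball in those directions reveals an additional parameter, and we prove that this is enough to identify a smooth distribution within the class dominated by a given Karhunen–Loève model.

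The definitions are given in Section 2. Section 3 treats infinite dimensional spaces and contains the main result, Proposition 3. Section 4 treats finite dimensional spaces. Proofs are collected in the Appendix.

## 2 Radii and reference models: definition

Let $\mathcal{H}$ be a real separable Hilbert space and fix $\alpha\in(0,1)$. For $X$ with distribution $P$, let
$$r_P(v)=\min\{t: P(\|X-v\|\le t)\ge\alpha\}.$$
Write $A_v(x)=\|x\|^2-2\langle x,v\rangle$, let $N$ be a standard normal variable independent of everything else, and define
$$F_P(v,c,\tau)=\Pr\{A_v(X)+\sqrt{\tau}N\le c\},\qquad \tau\ge0 .$$
If $c_P(v,\tau)$ is the smallest $c$ with $F_P(v,c,\tau)\ge\alpha$, then
$$r_P(v)^2=\|v\|^2+c_P(v,0). \tag{1}$$

A *reference model* is the distribution $P_0$ of
$$X=\mu+\sum_{k=1}^\infty\lambda_k^{1/2}Z_k\phi_k, \tag{2}$$
where the $\phi_k$s are orthonormal, the $\lambda_k$s are strictly positive and summable, and the $Z_k$s are i.i.d. with mean 0 and variance 1. Every Gaussian distribution of infinite rank is a reference model. We call $P$ *dominated* if it is absolutely continuous with respect to some reference model. The scores need not be independent under $P$, nor have any moments.

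We call $P$ *smooth* if there is an infinite orthonormal sequence with the following property. For each $n$, split $x=(x',x'')$ into its projection on the first $n$ vectors and the remainder. Then
$$P(dx)=p_n(x',x'')\,dx'\,\kappa_n(dx''),$$
where $\kappa_n$ is a probability measure, $p_n$ is positive and $C^\infty$ in $x'$, and each $x'$-derivative of $p_n$ is integrable over bounded subsets of $\mathcal{H}$.

The following distributions are both smooth and dominated:

- Model (2) when the scores have a positive $C^\infty$ density, such as a normal, logistic or Student density with more than two degrees of freedom.
- Any distribution that has, with respect to such a model, a positive $C^\infty$ density whose derivatives are bounded on bounded sets.
- Any location mixture $M*\gamma$, where $\gamma$ is a centered Gaussian distribution of infinite rank and $M$ is carried by its Cameron–Martin space.

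Some assumption on $P$ is unavoidable. The inversion $x\mapsto-x/\|x\|^2$ changes the sign of $A_v(x)-1$ for every $v$. So if we average any Gaussian distribution of full support with its image under this map, the result has median radius $(1+\|v\|^2)^{1/2}$, regardless of the Gaussian distribution chosen. This is the stereographic form of the antipodal ambiguity that goes back to Funk (1913).

## 3 Infinite dimensional spaces: identification

The first step is that the radius function, which by (1) involves only $\tau=0$, also contains the quantiles for $\tau>0$.

**Proposition 1** *Let $X\sim P$ and $Y\sim Q$, where $P$ and $Q$ are dominated and $r_P=r_Q$. There are $\sigma_P,\sigma_Q\ge0$ with $\sigma_P^2+\sigma_Q^2=2$ such that*
$$A_v(X)+\sigma_P\sqrt\tau N\quad\text{and}\quad A_v(Y)+\sigma_Q\sqrt\tau N$$
*have a common $\alpha$-quantile for every $v\in\mathcal{H}$ and $\tau>0$. If $\alpha\ne.50$, or if $P$ and $Q$ are dominated by the same reference model, then $\sigma_P=\sigma_Q=1$, so that $c_P=c_Q$.*

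The proof uses the mixing property of the central limit theorem (Rényi 1958). Obtaining a new variable by averaging over many coordinates is also the idea behind the infinite dimensional Laplacian of Lévy (1951).

For most values of $\alpha$, the behavior of $c_P$ as $\tau\to\infty$ reveals the moments of $P$. Let $\Phi$ be the standard normal distribution function and $He_n$ the associated Hermite polynomials.

**Proposition 2** *Suppose that $\Phi^{-1}(\alpha)$ is not a zero of any $He_n$. If $P$ and $Q$ are dominated, $e^{\delta\|x\|}$ is integrable under both for some $\delta>0$, and $r_P=r_Q$, then $P=Q$.*

This excludes heavy tails, and it excludes the recommended value $\alpha=.50$. The obstacle at the median is real for a single center $v$, because adding Gaussian noise does not move the median of a symmetric variable. The next result overcomes it by using the relations between different centers.

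**Proposition 3** *Let $P$ and $Q$ be smooth and dominated, and let $\alpha\in(0,1)$. Suppose that at least one of the following holds:*

*(a) $P$ and $Q$ are dominated by the same reference model;*

*(b) $\alpha\ne.50$;*

*(c) for some stationary point $v$ of $r_P$, the density of $\|X-v\|^2$ under $P$ has a non-zero derivative at $r_P(v)^2$.*

*Then $r_P=r_Q$ implies $P=Q$.*

The proof studies the ratio $\rho(v,\tau)$ of the densities of $A_v+\sqrt\tau N$ under $Q$ and $P$, evaluated at their common quantile. If $P\ne Q$, this ratio has no local maximum with $\tau>0$. It is also constant along the curves on which $v$ descends the gradient of the noisy squared radius while $\tau$ decreases to zero. Its values are therefore controlled by the stationary points of $r_P$, and a curve that ends at a suitably chosen stationary point consists of local maxima, which is a contradiction.

Conditions (a)–(c) are used only to match $\sigma_P$ with $\sigma_Q$. We do not know if the conclusion holds when all three fail.

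A hard-trimmed estimator uses less than the whole radius function. It retains the region $\{v:r_P(v)<a\}$, for a cutoff $a$. In general this region cannot determine $P$, since any distribution that agrees with $P$ on a sufficiently large ball has the same region. It does determine $P$ in a large family of cluster models. Call $M*\gamma$ a *compact Gaussian mixture* if $\gamma$ is a centered Gaussian distribution with full support on the infinite dimensional space $\mathcal{H}$, and $M$ has compact support in $\mathcal{H}$ and is carried by the Cameron–Martin space of $\gamma$.

**Proposition 4** *Let $P$ and $Q$ be compact Gaussian mixtures that satisfy one of the conditions (a)–(c). If*
$$\{v:r_P(v)<a\}=\{v:r_Q(v)<a\}\ne\emptyset$$
*for a single cutoff $a$, then $P=Q$.*

Condition (a) holds when the mixtures have the same $\gamma$. In that case one trimming region and its cutoff determine the number of clusters, their locations and their weights, even for clusters centered far outside the region.

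## 4 Finite dimensional spaces: lack of identification

In $\mathbb{R}^d$ the counterpart of a smooth dominated distribution is a positive $C^\infty$ density. Here the median radius fails to identify $P$ even when $P$ has no symmetry.

**Proposition 5** *Let $\alpha=.50$ and let $P$ have a positive Schwartz density $p$ on $\mathbb{R}^d$, $d\ge1$. There is an infinite dimensional linear space of functions $h\in C_c^\infty(\mathbb{R}^d)$ such that, for each $h$ and all sufficiently small $|\varepsilon|$, $p+\varepsilon h$ is a positive probability density with radius function $r_P$.*

The proof shows that a smooth, compactly supported perturbation far out in the tail, subject to finitely many linear conditions, can be compensated by a perturbation closer to the center. It rests on the fact that any two distinct median spheres cross. This lets us adapt the elliptic operator method used for generalized Funk transforms by Guillemin (1976) and Ambrozio et al. (2021).

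For other values of $\alpha$, examples follow from the eigenfunction construction that is familiar in the Pompeiu problem (Berenstein and Zalcman 1980).

**Proposition 6** *For every $\alpha\in(0,1)$ and $d\ge1$ there are two different positive $C^\infty$ probability densities on $\mathbb{R}^d$ with the same radius function.*

Propositions 3 and 6 give a dichotomy that holds for every $\alpha$. Given a Gaussian distribution $\gamma$ with full support on $\mathcal{H}\ne\{0\}$, the radius function identifies the smooth distributions that are absolutely continuous with respect to $\gamma$ if and only if $\mathcal{H}$ is infinite dimensional.

## Appendix

### Proof of Proposition 1

Let $P_0$ and $Q_0$ be reference models that dominate $P$ and $Q$. For $u\in\mathcal{H}$ let $a(u)\in\ell^2$ have entries $a_k(u)=\lambda_k^{1/2}\langle u,\phi_k\rangle$, computed with the parameters of $P_0$. Define $b(u)$ in the same way for $Q_0$.

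Choose inductively integers $k_1<k_2<\cdots$ and vectors $e_j$ as follows. We require that $e_j$ be orthogonal to the means of both models, that $a(e_j)\perp a(e_i)$ and $b(e_j)\perp b(e_i)$ for $i<j$, and that $a_k(e_j)=b_k(e_j)=0$ for $k\le k_j$. These are finitely many linear conditions and $a$ has infinite rank, so we can also have $\|a(e_j)\|^2+\|b(e_j)\|^2=2$. Then we take $k_{j+1}$ so large that $|a_k(e_j)|$ and $|b_k(e_j)|$ are at most $2^{-j}$ for $k>k_{j+1}$.

For $u_n=n^{-1/2}\sum_{j\le n}e_j$ we have $\|a(u_n)\|^2+\|b(u_n)\|^2=2$, and all entries of $a(u_n)$ and $b(u_n)$ are at most $3n^{-1/2}$ in absolute value. Pass to a subsequence along which $\|a(u_n)\|\to\sigma_P$ and $\|b(u_n)\|\to\sigma_Q$. Under $P_0$ we have $\langle X,u_n\rangle=\sum_ka_k(u_n)Z_k$, so Lindeberg's theorem gives
$$E_{P_0}\{g(X)e^{it\langle X,u_n\rangle}\}\to E_{P_0}\{g(X)\}e^{-\sigma_P^2t^2/2}$$
for bounded functions $g$ of finitely many scores. By approximation, this holds for all $g\in L^1(P_0)$.

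Take $g=e^{isA_v}\,dP/dP_0$, $t=s\sqrt\tau$ and $v_n=v-\sqrt\tau u_n/2$. It follows that, under $P$, $A_{v_n}(X)$ converges in distribution to $A_v(X)+\sigma_P\sqrt\tau N$. The same argument applies to $Q$. By (1), $c_P(v_n,0)=c_Q(v_n,0)$. This sequence is bounded, by tightness, and any of its limit points is an $\alpha$-quantile of both limits.

If $P_0=Q_0$ we take $a=b$, so $\sigma_P=\sigma_Q$. In general, dividing the common quantile by $\sqrt\tau$ and letting $\tau\to\infty$ gives $\sigma_P\Phi^{-1}(\alpha)=\sigma_Q\Phi^{-1}(\alpha)$, which settles the case $\alpha\ne.50$.

### Proof of Proposition 2

Since $He_1(0)=0$, we have $\alpha\ne.50$, so $c_P=c_Q$. Fix $v$, and let $\nu=Q-P$ and $z_\tau=c_P(v,\tau)/\sqrt\tau$. Then $z_\tau\to z=\Phi^{-1}(\alpha)$ as $\tau\to\infty$, and
$$\int\Phi(z_\tau-A_v/\sqrt\tau)\,d\nu=0 .$$
Suppose that $n\ge1$ is the first integer with $\int A_v^n\,d\nu\ne0$. Expanding about $z_\tau$, multiplying by $\tau^{n/2}$ and letting $\tau\to\infty$ gives $\Phi^{(n)}(z)=0$. This means that $He_{n-1}(z)=0$, contrary to the hypothesis.

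So $\int A_v^n\,d\nu=0$ for all $n$ and $v$. The terms of degree $n$ in $v$ give $\int\langle x,v\rangle^nd\nu=0$. By the exponential moment condition, all one-dimensional projections of $P$ and $Q$ coincide, so $P=Q$.

### Proof of Proposition 3

We write $f_P=\partial_cF_P$. The symbols $\nabla$ and $\Delta$ denote the gradient in $v$ and the sum of the pure second derivatives in $v$ along an orthonormal basis $\{e_k\}$. The projection on $e_1,\ldots,e_K$ is $\Pi_K$. A map is called *completely continuous* if it takes weakly convergent sequences to norm convergent ones.

**Lemma 1** *Let $P$ be smooth, and drop the subscript $P$.*

*(i) $F$ is $C^\infty$ on $\mathcal{H}\times\mathbb{R}\times[0,\infty)$, with derivatives bounded on bounded sets, and $f>0$ wherever $F>0$.*

*(ii) The function $c(v,\tau)$ is $C^\infty$ on $\mathcal{H}\times[0,\infty)$. It is completely continuous, and so are its first derivatives.*

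*(iii) For all $\tau\ge0$,*
$$F_\tau=\tfrac12F_{cc}, \tag{3}$$
$$\tfrac14\Delta F=cF_{cc}+\langle v,\nabla F_c\rangle+F_c+2\tau F_{c\tau}. \tag{4}$$

Equation (4) is a dimension-free form of Darboux's equation for spherical means (John 1955).

*Proof.* (i) Let $(v,c)$ range over a bounded set. Choose $R$ such that $A_v(x)-c\ge1+\|x\|^2/2$ for $\|x\|\ge R$. Let $\chi$ be a smooth, compactly supported function of $\|x\|^2$ that equals 1 for $\|x\|\le R$. The contribution of $(1-\chi)P$ to $F$ is
$$\int(1-\chi)\,\Phi\{(c-A_v)/\sqrt\tau\}\,dP .$$
Each derivative of the integrand is bounded, and tends to zero uniformly as $\tau\to0$. So this part has the required smoothness.

For $\chi P$ we use a standard consequence of Parseval's identity. For $g\in C_c^\infty(\mathbb{R}^n)$,
$$\left|\int e^{i\omega|x'-v'|^2}g(x')\,dx'\right|\le C_n|\omega|^{-n/2}\|\hat g\|_1\le C_n'|\omega|^{-n/2}\sum_{|\beta|\le n+1}\|\partial^\beta g\|_1 .$$
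Apply this, for fixed $x''$, to $g=\chi p_n\prod_{i\le j}\langle x,u_i\rangle$ with unit vectors $u_i$, and integrate over $x''$. It shows that the $j$th derivative in $v$ of $\int e^{i\omega A_v}\chi\,dP$ is $O(|\omega|^{j-n/2})$ for every $n$, uniformly in $v$. By Fourier inversion, the image of $\chi P$ under $A_v$ has a density that is smooth in $(v,c)$, with bounded derivatives. This density vanishes for $c<-\|v\|^2$. Integrating in $c$ and convolving with the heat kernel gives the required smoothness up to $\tau=0$.

Positivity of $f$ is clear for $\tau>0$. For $\tau=0$ take $n=2$. A version of the density of $\|X-v\|^2$ at $t$ is
$$\frac12\int_{\|x''-v''\|^2<t}\int_0^{2\pi}p_2\big(v'+(t-\|x''-v''\|^2)^{1/2}(\cos\theta,\sin\theta),\,x''\big)\,d\theta\,\kappa_2(dx'').$$
It is positive when $P(\|X-v\|^2\le t)>0$, and it is lower semicontinuous by Fatou's lemma. The continuous version is therefore at least as large.

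(ii) Smoothness follows from (i) and the implicit function theorem. If $v_j\to v$ weakly then $A_{v_j}\to A_v$ pointwise, so $F$ is completely continuous. Then so is $c$, because the quantile is unique.

Now let $z_j=(v_j,c_j,\tau_j)\to z$ weakly, and let $u_j$ be a weakly convergent sequence of unit vectors with non-negative $\tau$-components. For $\delta>0$, the differences $F(z_j+\delta u_j)-F(z_j)$ and $F(z+\delta u_j)-F(z)$ have the same limit. The bound on second derivatives gives
$$\limsup_j|\{DF(z_j)-DF(z)\}u_j|\le C\delta .$$
Since $\delta$ is arbitrary and bounded sequences have weakly convergent subsequences, $DF(z_j)\to DF(z)$ in norm. The claim follows from $\nabla c=-\nabla F/f$ and $c_\tau=-F_\tau/f$.

(iii) For $\tau>0$, let $\Psi(y)=\Phi(y/\sqrt\tau)$ and $y=c-A_v(x)$, so that $F=\int\Psi(y)\,dP$. Derivatives of $\Psi$ at $y$ decay faster than any power of $\|x\|$. So we can differentiate under the integral sign, and $\Delta$ commutes with all derivatives. Equation (3) is the heat equation. For (4), combine
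$$\tfrac14\Delta F=\int\|x\|^2\Psi''(y)\,dP,\qquad \|x\|^2=c+2\langle x,v\rangle-y,\qquad -y\Psi''=\Psi'+\tau\Psi'''.$$

To reach $\tau=0$, note that the $K$th partial sum of $\Delta F$ is $4\partial_c^2\int\|\Pi_Kx\|^2\Psi(y)\,dP$. The bounds in (i) hold with the additional weight $\|\Pi_Kx\|^2$, uniformly in $K$. So the partial sums are equicontinuous in $\tau$, and (4) extends to $\tau=0$. $\square$

Assume from now on that $r_P=r_Q$. We first show that $c_P=c_Q$. Under (a) or (b) this is Proposition 1.

Under (c), let $v$ be the stationary point, and let $k_P=\partial_cf_P/f_P$ and $k_Q=\partial_cf_Q/f_Q$, evaluated at $(v,c_P(v,0),0)$. Differentiating $F_P(v,c_P(v,0),0)=\alpha$ twice gives
$$\Delta F_P+2\langle\nabla f_P,\nabla c_P\rangle+\|\nabla c_P\|^2\partial_cf_P+f_P\Delta c_P=0 .$$
At a stationary point $\nabla c_P=-2v$, so (4) reduces this to
$$\Delta c_P(v,0)=-4\{1+r_P(v)^2k_P\}.$$
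The same holds for $Q$, hence $k_Q=k_P\ne0$. By Proposition 1 and uniqueness of the quantiles, $c_P(v,\sigma_P^2\tau)=c_Q(v,\sigma_Q^2\tau)$. Differentiating at $\tau=0$ and using (3) gives $\sigma_P^2k_P=\sigma_Q^2k_Q$. So $\sigma_P=\sigma_Q=1$, and again $c_P=c_Q$.

Write $c(v,\tau)$ for the common function, and define
$$q=\|v\|^2+c(v,\tau),\qquad m=-\tfrac12\nabla c,\qquad \rho(v,\tau)=\frac{f_Q(v,c(v,\tau),\tau)}{f_P(v,c(v,\tau),\tau)} .$$
These functions are smooth for $\tau\ge0$. Consider the differential equation
$$\frac{dv}{ds}=m-v=-\tfrac12\nabla q,\qquad \frac{d\tau}{ds}=-2\tau. \tag{5}$$

**Lemma 2** *If $P\ne Q$, then in the region $\tau>0$ the function $\rho$ is constant along the solutions of (5) and has no local maximum.*

The proof shows that a leading Taylor term is harmonic. A related use of harmonic polynomials for spherical means appears in Agranovsky and Quinto (1996).

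*Proof.* Fix $(v_0,\tau_0)$ with $\tau_0>0$, and let $c_0$, $m_0$ and $\rho_0$ be the values of $c$, $m$ and $\rho$ there. Put
$$\nu=Q-\rho_0P,\qquad U=(F_Q-\alpha)-\rho_0(F_P-\alpha).$$
Then $\nu\ne0$, since $P$ and $Q$ are different probability measures. The function $U$ satisfies (3) and (4) and vanishes on the graph of $c$. On this graph $U_c=(\rho-\rho_0)f_P$. So $U$ and its first derivatives vanish at $z_0=(v_0,c_0,\tau_0)$.

Some derivative of $U$ at $z_0$ is non-zero. Indeed, for each $e\in\mathcal{H}$ the function $U_c(v_0+\zeta e,c,\tau_0)$ is entire in $(\zeta,c)$. If all derivatives vanished, the image of $\nu$ under every $A_v$ would have zero convolution with a normal density. Then $\int e^{iA_v}d\nu=0$ for all $v$. This says that the Fourier transform of $e^{i\|x\|^2}\nu$ vanishes, which contradicts $\nu\ne0$.

Let $W$ be the first non-zero homogeneous Taylor term of $U$ at $z_0$. It is a polynomial of degree $n+1\ge2$ in the increments $(\dot v,\dot c,\dot\tau)$. The terms of degree $n-1$ in (3) and (4) give
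$$W_{cc}=0,\qquad \tfrac14\Delta W=\langle v_0,\nabla W_c\rangle+2\tau_0W_{c\tau}. \tag{6}$$
Moreover, $W$ vanishes on the tangent hyperplane of the graph, which is the zero set of
$$l=\dot c+2\langle m_0,\dot v\rangle-c_\tau(v_0,\tau_0)\dot\tau .$$
Since $W$ is affine in $\dot c$, it follows that $W=l\,V(\dot v,\dot\tau)$, where $V=W_c\ne0$ has degree $n$. The second equation in (6) becomes
$$\tfrac14\,l\,\Delta V+\langle m_0-v_0,\nabla V\rangle-2\tau_0V_\tau=0 .$$
Only $l$ depends on $\dot c$, so
$$\Delta V=0,\qquad \langle m_0-v_0,\nabla V\rangle-2\tau_0V_\tau=0. \tag{7}$$

Now $V$ is the first non-zero Taylor term of $(\rho-\rho_0)f_P$. If $n=1$, the second equation in (7) says that the derivative of $\rho$ along (5) vanishes at $(v_0,\tau_0)$. If $n>1$, all first derivatives of $\rho$ vanish there. This proves the first claim.

Suppose that $(v_0,\tau_0)$ is a local maximum of $\rho$, so that $V\le0$. Differentiation under the integral sign gives
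$$V(\dot v,0)=\int\langle x,\dot v\rangle^n\,\eta(dx)$$
for a finite signed measure $\eta$ with finite moments of all orders. Let $\xi_1,\xi_2,\ldots$ be independent standard normal variables and $G(x)=\sum_k\xi_k\langle x,e_k\rangle$. As $K\to\infty$, the variables $V(\sum_{k\le K}\xi_ke_k,0)$ converge in $L^2$ to
$$S=\int G(x)^n\,\eta(dx),$$
so $S\le0$. Its mean is $E(\xi_1^n)\int\|x\|^nd\eta$. This is zero for odd $n$. It is also zero for even $n$, because $n!\int\|x\|^nd\eta=\Delta^{n/2}V=0$ by (7). Hence $S=0$ almost surely, and for every unit vector $e$,
$$0=E\{S\,He_n(G(e))\}=n!\,V(e,0).$$
By (7), $V$ is constant in the direction $(m_0-v_0,-2\tau_0)$, whose last component is non-zero. Therefore $V=0$, a contradiction. $\square$

Suppose that $P\ne Q$. We will construct a local maximum of $\rho$ with $\tau>0$, contradicting Lemma 2.

*Step 1: a regular level.* By Lemma 1(ii), $m$ maps bounded sets to relatively compact sets, so its derivative $D_vm$ is a compact operator. The Hessian of $q(\cdot,0)$ is $2B$, where $B=\mathfrak{I}-D_vm$ and $\mathfrak{I}$ is the identity. Thus $B$ is self-adjoint, with closed range, finite dimensional kernel and countable spectrum.

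Near a stationary point, the set where the projection of $\nabla q(\cdot,0)$ on the range of that point's $B$ vanishes is a finite dimensional $C^\infty$ manifold. It contains all nearby stationary points. Sard's theorem on these manifolds and the separability of $\mathcal{H}$ show that the stationary values of $q(\cdot,0)$ have measure zero. Fix a non-stationary value $L>\inf q(\cdot,0)$.

*Step 2: an upper bound for $\rho$.* By tightness, $q\to\infty$ as $\|v\|\to\infty$, uniformly for $\tau\le1$. So $\{q\le L,\ \tau\le1\}$ is bounded. Let $C$ bound $|q_\tau|$ on this set, and put
$$\Omega=\{(v,\tau):0<\tau<1,\ q+C\tau<L\},\qquad \mathcal{K}=\{v:\nabla q(v,0)=0,\ q(v,0)\le L\}.$$
The set $\mathcal{K}$ is compact, because it is closed and bounded and $v=m(v,0)$ on it. By the choice of $L$, $q(\cdot,0)<L$ on $\mathcal{K}$.

Along a solution of (5) in the non-empty open set $\Omega$,
$$\frac{d}{ds}(q+C\tau)=-\tfrac12\|\nabla q\|^2-2\tau(q_\tau+C)\le-\tfrac12\|\nabla q\|^2 .$$
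The vector field is bounded on $\Omega$, so the solution exists and stays in $\Omega$ for all $s\ge0$. Since $q$ is bounded below on $\Omega$, there are times $s_j\to\infty$ at which $\nabla q=2(v-m)\to0$. By the compactness of $m$, a subsequence of $v(s_j)$ converges to a point of $\mathcal{K}$.

Let $v_*$ maximize $\rho(\cdot,0)$ on $\mathcal{K}$. Since $\rho$ is continuous up to $\tau=0$ and constant along solutions,
$$\rho\le\rho(v_*,0)\quad\text{on }\Omega. \tag{8}$$

*Step 3: the bound is attained.* We use the Lyapunov–Perron method to find a solution of (5) with $\tau>0$ that converges to $(v_*,0)$. Put $w=v-v_*$ and $\tau=\delta e^{-2s}$. With $B$ evaluated at $(v_*,0)$, the equation is $w'=-Bw+R(w,\tau)$, where $R(0,0)=0$ and $D_wR(0,0)=0$.

Choose $\theta\in(0,1)$ outside the spectrum of $B$. Let $\Pi_+$ and $\Pi_-$ be the positive and negative spectral projections of $B-\theta\mathfrak{I}$. Define $J(s)=e^{-s(B-\theta\mathfrak{I})}\Pi_+$ for $s\ge0$ and $J(s)=-e^{-s(B-\theta\mathfrak{I})}\Pi_-$ for $s<0$. Then $\|J(s)\|$ is integrable. On bounded continuous functions $z:[0,\infty)\to\mathcal{H}$, consider the map
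$$z\mapsto\int_0^\infty J(\cdot-t)\,e^{\theta t}R\big(e^{-\theta t}z(t),\delta e^{-2t}\big)\,dt .$$
If $\varepsilon$ and $\delta$ are small, its Lipschitz constant on the ball of radius $\varepsilon$ is at most $1/2$. The image of 0 has norm $O(\delta)$, so after decreasing $\delta$ the map has a fixed point $z$ in this ball. Then $w(s)=e^{-\theta s}z(s)$ solves the equation and tends to zero.

Along this solution $\rho=\rho(v_*,0)$. The solution eventually lies in $\Omega$, because $q(v_*,0)<L$. By (8), it then consists of local maxima of $\rho$. This contradicts Lemma 2, so $P=Q$.

### Proof of Proposition 4

By (1) and Lemma 1(ii), $r_P(v+te_k)^2\to r_P(v)^2+t^2$ as $k\to\infty$, and likewise for $Q$. Suppose that $r_P(v)\ne r_Q(v)$ at a point of the common region. Choose $t$ so that $a^2$ lies strictly between $r_P(v)^2+t^2$ and $r_Q(v)^2+t^2$. For large $k$, the point $v+te_k$ belongs to exactly one of the two regions, a contradiction.

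So $r_P=r_Q$ on a non-empty open set. By Proposition 3, it remains to show that the squared radius of a compact Gaussian mixture is real analytic on every line.

Use coordinates in an eigenbasis of $\gamma$. The Laplace transform of $\|X-v-\zeta u\|^2$ is
$$\mathcal{L}(s,\zeta)=\prod_k(1+2\lambda_ks)^{-1/2}\int\exp\Big\{-\sum_k\frac{s(y_k-v_k-\zeta u_k)^2}{1+2\lambda_ks}\Big\}M(dy),$$
which is holomorphic for $s\notin(-\infty,0]$ and $\zeta\in\mathbb{C}$. In the sector $|\arg s|\le3\pi/4$,
$$|1+2\lambda s|\ge(1+2\lambda|s|)/3,\qquad -\log|1+2\lambda s|\le C\min(1,\lambda|s|).$$
Also, $\sum_k|x_k|^2/(1+2\lambda_k|s|)\to0$ as $|s|\to\infty$, uniformly for $x$ in compact sets. Hence $|\mathcal{L}(s,\zeta)|\le e^{o(|s|)}$ in this sector, locally uniformly in $\zeta$.

For real $\zeta$ and $t>0$, Laplace inversion gives
$$P(\|X-v-\zeta u\|^2\le t)=\frac1{2\pi i}\int e^{st}\mathcal{L}(s,\zeta)\frac{ds}{s}.$$
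The function $e^{st/2}\mathcal{L}(s,\zeta)$ is bounded on the imaginary axis and on the rays $\arg s=\pm3\pi/4$. By the Phragmén–Lindelöf principle it is bounded between them. Jordan's lemma then allows us to bend the ends of the vertical contour onto these rays.

The resulting integral converges locally uniformly for complex $(\zeta,t)$ near the real values, so it is analytic in them. Its $t$-derivative is positive at the quantile, by Lemma 1(i). The analytic implicit function theorem completes the proof.

### Proof of Proposition 5

It suffices to find an infinite dimensional space of functions $h\in C_c^\infty$ that integrate to zero over $\mathbb{R}^d$ and over every ball of probability $\alpha$.

For $d=1$, let $F$ be the distribution function of $P$. Take $h=(g\circ F)'$, where $g$ is smooth, has period $\alpha$, and vanishes near 0 and near 1. This construction works for every $\alpha$.

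Let $d\ge2$. Stereographic projection identifies $\mathbb{R}^d$ with $S^d\setminus\{o\}$, and closed balls with closed caps that do not contain $o$. It turns $P$ into a smooth density on $S^d$ that is positive except at $o$. For $\omega\in S^d$, let $\ell(\omega)$ be the median of $\langle\omega,x\rangle$, and put
$$\varphi(\omega,x)=\langle\omega,x\rangle-\ell(\omega),\qquad \Gamma_\omega=\{x\in S^d:\varphi(\omega,x)=0\}.$$
The function $\ell$ is odd and $|\ell|<1$. By the implicit function theorem it is smooth, and its derivative in a tangent direction $\eta$ is $\langle\eta,b(\omega)\rangle$. Here $b(\omega)$ is the barycenter of the density restricted to $\Gamma_\omega$. It lies strictly inside the unit ball, so $b_0=\max|b|<1$.

Every chord through a point $b(\omega)$ has length at least $2(1-b_0^2)^{1/2}$. Let $O$ be a closed cap around $o$ with smaller diameter, and let $\chi\ge0$ be smooth with zero set $O$. Define
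$$Th(\omega)=\int_{S^d}\operatorname{sign}\varphi(\omega,x)\,h(x)\,dx .$$
Where $\varphi=0$, its gradient along the sphere in $x$ is non-zero, and so is its gradient $x-b(\omega)$ in $\omega$. So $T$ and its adjoint $T^*$ preserve smoothness. Note that $Th$ is odd.

We claim that $T\chi T^*$ has a range of finite codimension in the smooth odd functions. Its kernel is $\int\chi-2D(\omega,\omega')$, where
$$D(\omega,\omega')=\int\chi(x)\,\mathbb{I}\{\varphi(\omega,x)\varphi(\omega',x)<0\}\,dx .$$
If $\omega'\ne\pm\omega$, the spheres $\Gamma_\omega$ and $\Gamma_{\omega'}$ cross transversally. Otherwise a cap of probability $1/2$ would strictly contain another one. So $D$ is smooth at such pairs.

Near the diagonal, use a chart to write $\omega'=\omega+s\eta$ with $s\ge0$ and $|\eta|=1$. Then $\varphi(\omega',x)=\varphi(\omega,x)+s\psi$ with $\psi$ smooth. At $s=0$ we have $\psi=\langle\eta,x-b(\omega)\rangle$, where $\eta$ is identified with a tangent vector. With $\delta$ the Dirac function,
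$$D=s\int_0^1\int\chi\,|\psi|\,\delta(\varphi+ts\psi)\,dx\,dt .$$
Since $b(\omega)$ is an interior point, zero is a regular value of $\psi$ on the hypersurface $\{\varphi+ts\psi=0\}$ when $s=0$, and hence when $s$ is small. So $D/s$ is smooth in $(\omega,s,\eta)$ up to $s=0$.

Taylor's formula in $s$ now expands $D$ in homogeneous functions of $z=\omega'-\omega$, of degrees $1,2,\ldots$, with increasingly smooth remainders. The leading term is
$$\int_{S^{d-1}}|\langle z,\theta\rangle|\,g_\omega(\theta)\,d\theta .$$
Here $g_\omega(\theta)$ is a positive smooth multiple of $\chi$ at the point where the ray from $b(\omega)$ in direction $\theta$ meets $\Gamma_\omega$. For $\xi\ne0$, the Fourier transform of this term is a non-zero constant times
$$|\xi|^{-d-1}\{g_\omega(\xi/|\xi|)+g_\omega(-\xi/|\xi|)\}.$$
It never vanishes, because no chord through $b(\omega)$ has both ends in $O$.

We use two standard facts (Hörmander 1985, chaps. 18 and 19). A kernel that is smooth off the diagonal and has such an expansion, up to a smooth summand, defines a pseudodifferential operator whose principal symbol is the Fourier transform of the leading term. An elliptic operator on a closed manifold has a range of finite codimension in $C^\infty$.

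Let $\zeta$ be a smooth function on $[-1,1]$ that vanishes near $-1$ and satisfies $\zeta(t)+\zeta(-t)=2$. Multiplying the kernel of $T\chi T^*$ by $\zeta(\langle\omega,\omega'\rangle)$ does not change its action on odd functions, and it removes the singularity at $\omega'=-\omega$. The resulting operator is elliptic and commutes with the antipodal map. This proves the claim.

Consequently, for every $h_0$ in a subspace of finite codimension of $C_c^\infty(\operatorname{int}O\setminus\{o\})$, there is a smooth odd $k$ with $Th_0=T\chi T^*k$. The function $h=h_0-\chi T^*k$ is smooth, vanishes near $o$, equals $h_0$ on $O$, and satisfies $Th=0$. These functions span an infinite dimensional space, and $\int h=0$ is only one more linear condition. Together, $Th=0$ and $\int h=0$ say that $h$ integrates to zero over every cap of probability $1/2$. Projecting back to $\mathbb{R}^d$ finishes the proof.

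### Proof of Proposition 6

The case $d=1$ was covered above. For $d\ge2$, take $P$ uniform on $S^d$, and let $C_0$ be the cap of probability $\alpha$ centered at $-o$. The Laplacian on $C_0$ has infinitely many non-constant radial Neumann eigenfunctions $g_j$, and each has integral zero over $C_0$. By the radial differential equation, each extends to an eigenfunction on $S^d\setminus\{o\}$.

Let $C$ be a closed cap of probability $\alpha$ that does not contain $o$. The average of $g_j$ over rotations about the center of $C$ is a regular radial eigenfunction on $C$ with the same eigenvalue. It is therefore a multiple of a rotated copy of $g_j|_{C_0}$, and so $\int_Cg_j=0$.

The radial equation has a regular singular point at $o$, with exponents $0$ and $2-d$. Let $\theta$ be the distance to $o$. Up to a bounded function, each $g_j$ is then a linear combination of $\log\theta$ and the powers $\theta^{-i}$, $1\le i\le d-2$. So some non-zero finite linear combination $h$ of the $g_j$s is bounded and has $\int h=0$.

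For small $\varepsilon\ne0$, the distribution $(1+\varepsilon h)P$ gives probability $\alpha$ to every such cap $C$. Its stereographic projection and that of $P$ have different positive smooth densities and the same radius function.
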